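# A Two-Thirds Law for Deep ReLU Networks Initialized on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a very deep ReLU network transmits information depends on its initial weights. Lee, Kim and Choi proposed orthogonal weights that fix the all-ones vector, and supported this choice with a heuristic mean-field argument. This paper determines how such networks propagate signals, up to constant factors, at every width $n\ge3$ and every depth $L$. Put $a=\sqrt{\min\{n,\log(e+L)\}}$ and take standardized inputs with a fixed positive mean. The activation variance has order $a^{-2}$, and the mean squared singular value of the Jacobian has order $a^{-1}$. Two inputs at distance $r$ have standardized outputs at distance of order $\min\{r\sqrt a,\,r^{2/3}\}$. In particular, gradients and distances survive at arbitrary depth and fixed width. The width and depth limits commute, and the limiting kernel has the roughness of fractional Brownian motion with Hurst index $2/3$. For leaky ReLU with slope $b$, the index is $2/(3-b)$. We also prove a converse: among all i.i.d. initializations, depth-uniform dynamical isometry forces the weights to preserve an inner product and a positive vector.

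**Keywords:** Weight initialization, Orthogonal matrix, Signal propagation, Infinite depth, ReLU activation function

## 1. Introduction

A feed-forward neural network (FFNN) benefits from depth only if its layers keep different inputs apart and pass gradients backward. Standard initializations control these quantities on average over one layer [1, 2]. In ReLU networks the errors accumulate. Gradients fluctuate exponentially in the ratio of depth to width [3], and sufficiently deep networks of fixed width become constant [4].

Lee, Kim and Choi [5] proposed a remedy that changes neither the architecture nor the activation. Each weight matrix is drawn from the orthogonal matrices that fix the all-ones vector. Their networks of width 64 lose almost no accuracy up to depth 100. Their explanation is that the ratio $\alpha$ of the activation mean to the standard deviation grows, so each layer discards less than the previous one.

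This leaves the central question open, because losses that tend to zero need not have a finite sum. What remains after arbitrarily many layers of a given width? And is the alignment condition needed at all?

We answer both questions. For ReLU, and with $a=\sqrt{\min\{n,\log(e+L)\}}$, the results are as follows.

1. **A sharp propagation law (Theorem 2).** With no relation assumed between $n$ and $L$,
$$
\text{variance}\asymp a^{-2},\qquad \tfrac1n\mathbb E\|J^L\|_F^2\asymp a^{-1},\qquad \text{standardized distance}\asymp\min\{r\sqrt a,\ r^{2/3}\}.
$$
2. **A rough infinite-depth kernel (Theorem 3).** Correlations converge as $n\to\infty$, uniformly in depth. The infinite-depth kernel satisfies $1-\mathcal K(\rho)\asymp(1-\rho)^{2/3}$.
3. **Necessity of alignment (Theorem 1).** Orthogonality for some inner product, together with a fixed positive vector, characterizes the i.i.d. initializations that admit depth-uniform dynamical isometry.

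Here is the heuristic behind the exponent. A layer that clips a fraction $q$ of its neurons removes a fraction $2q$ of the variance, but only a fraction $q$ of the squared length of a small perturbation. Standardized distances therefore grow like $r\sqrt\alpha$. The growth stops at distance $1/\alpha$, where the two inputs cease to share their clipped neurons. Equating the two scales gives $r^{2/3}$.

### Notations

Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, $\xi=\mathbf 1/\sqrt n$, $P=I-\xi\xi^T$ and $m=n-1$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Functions and products of vectors act coordinatewise. We write
$$
\langle y\rangle=\tfrac1n\textstyle\sum_i y_i,\qquad \|y\|_n^2=\langle y^2\rangle,\qquad y_\pm=\max(\pm y,0).
$$
The symbols $\wedge$ and $\vee$ denote minimum and maximum. Except in Theorem 1, the positive constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on the parameters $b$ and $\alpha_0$ below.

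## 2. Preliminaries

### 2.1. Basic Concepts

Fix $b\in[0,1)$ and put
$$
\lambda=1-b,\qquad \beta=1+b,\qquad H=\frac{2}{3-b}=\frac{2}{2+\lambda}.
$$
The activation is $\phi(y)=y+\lambda y_-$, so $b=0$ is ReLU. We consider the FFNN of width $n\ge3$ given by
$$
x^0=x,\qquad x^\ell=\phi(W^\ell x^{\ell-1}),
$$
with i.i.d. matrices $W^\ell$. Its Jacobian is $J^L=D^LW^L\cdots D^1W^1$. The diagonal matrix $D^\ell$ has entry $1$ at positive pre-activations and $b$ elsewhere. With orthogonal weights, the network is $1$-Lipschitz.

For square layers, the *Stiefel initialization* of [5] is the Haar measure on the group
$$
\mathcal G=\{W\in\mathbb R^{n\times n}:W^TW=I,\ W\xi=\xi\}.
$$
For a nonconstant vector $x$, define
$$
\mu=\xi^Tx,\qquad s=\|Px\|,\qquad u=Px/s,\qquad \alpha=\mu/s .
$$
Thus $s^2/n$ is the variance of the coordinates, $u$ is the standardized vector, and $\alpha$ is the empirical version of the rectification parameter of [5].

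Fix $\alpha_0>0$. Inputs are taken from
$$
\mathcal X=\{\alpha_0\xi+u:\ u\perp\xi,\ \|u\|=1\}.
$$
Their overall scale is immaterial, by homogeneity. For $x,\bar x\in\mathcal X$, let
$$
r=\|x-\bar x\|,\qquad \rho_L=u(x^L)^Tu(\bar x^L),\qquad \Delta_L=\|u(x^L)-u(\bar x^L)\| .
$$
Then $\rho_L$ is the correlation of the two activation vectors, $\Delta_L^2=2(1-\rho_L)$, and $\Delta_0=r$.

### 2.2. Prior Works

Mean-field theory follows variances and correlations at infinite width [6]. In that setting, ReLU networks with Gaussian or fully Haar weights cannot attain dynamical isometry [7]. At fixed width, Kogler, Schwarz and Kittle [8] proved a law of large numbers and a central limit theorem for $\log\|x^L\|$ in leaky ReLU networks. Even after tuning, this logarithm fluctuates on the scale $\sqrt L$. Their assumptions require a density and exclude the measure on $\mathcal G$.

Several methods give stability at large depth. Mirrored weights make the initial network linear [9, 10]. Other methods let the activation depend on the network size [11], or use scaled residual branches, for which the width and depth limits commute [12]. For smooth activations, $1/n$ expansions and mean-field recursions indicate that orthogonal weights suppress finite-width fluctuations [13, 14]. The networks studied here are nonlinear at initialization, have no skip connections, and use no depth-dependent parameter.

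The regularity of the usual ReLU kernels is the same at every finite depth [15]. Di Lillo et al. [16] showed that the associated Gaussian fields are $C^1$, while irregular activations such as the step function give fractal fields. Theorem 3 obtains a rough kernel from ReLU itself.

The closest work is [5]. It proves a one-layer central limit theorem and observes that $\alpha$ increases. It gives no estimate uniform in depth and does not treat pairs of inputs.

## 3. Methodology

### 3.1. Necessity of Alignment

We first show that the two design criteria of [5] are forced, up to the choice of inner product and positive vector. Put $Q_\ell=W^\ell\cdots W^1$.

We use a theorem of Mukherjea and Derriennic [17, 18]. Let $\Gamma$ be a noncompact, locally compact, second countable group. If the support of a probability measure $\nu$ generates a dense subgroup of $\Gamma$, then $\nu^{*L}(F)\to0$ for every compact set $F$.

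**Theorem 1.** *Let the weights have an arbitrary law $\nu$ on $\mathbb R^{n\times n}$.*

*(a) For ReLU, the following are equivalent.*

- *(i) For some $x\in\mathbb R^n$ and $C\ge1$, the probability that all singular values of $J^L$ lie in $[1/C,C]$ does not tend to $0$.*
- *(ii) There are a positive definite matrix $B$ and a vector $v$ with positive entries such that $W^TBW=B$ and $Wv=v$ almost surely.*

*(b) Suppose that the weights are orthogonal and $b\in[0,1)$. If some nonzero $v\ge0$ satisfies $Wv=v$ almost surely, then $v^Tx^L$ is nondecreasing. Otherwise there are $c,C>0$ such that $\mathbb E\|x^L\|^2\le Ce^{-cL}\|x\|^2$ for all $x$ and $L$.*

*Proof.* (a) Under (ii), take $x=v$. Then $J^L=Q_L$ preserves $B$, which gives (i).

Assume (i). If $J^L$ is invertible, then for all $\ell\le L$ the matrix $W^\ell$ is invertible and $Q_\ell x$ has positive entries. These events decrease in $L$, so their intersection has positive probability. In particular $\nu(GL_n)=1$. Let $\Gamma$ be the closed subgroup of $GL_n$ generated by the support of $\nu$. An invertible $J^L$ equals $Q_L$, so the cited theorem shows that $\Gamma$ is compact.

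A closed subsemigroup of a compact group is a group. Hence products of elements of the support are dense in $\Gamma$. By compactness, the walk $Q_\ell$ reaches any given nonempty open set within a bounded number of steps with probability bounded below, from every starting point. The walk is therefore almost surely dense.

It follows that the orbit $\Gamma x$ is nonnegative and contains a positive vector. The Haar averages $v=\int_\Gamma Gx\,dG$ and $B=\int_\Gamma G^TG\,dG$ satisfy (ii).

(b) In the first case, $v^T\phi(Wx)\ge v^TWx=v^Tx$.

In the second case, no unit vector $x$ has a nonnegative $\Gamma$-orbit, since its Haar average would be a nonzero fixed vector $v\ge0$. Take a shortest nonempty product of elements of the support that sends $x$ outside $\mathbb R^n_+$. Along these weights, the last activation strictly decreases the norm. By continuity, $\mathbb E\|x^k\|^2<1$ for some $k$.

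The functions $x\mapsto\mathbb E\|x^k\|^2$ are continuous and nonincreasing in $k$. Compactness gives one $k$ for which the supremum over unit vectors is less than $1$. Homogeneity and independence then give exponential decay. ∎

Mirrored weights are consistent with (a), because their Jacobians on $\mathbb R^n$ are singular. For the Stiefel initialization, the proof of (a) uses an input that is never clipped. Inputs in $\mathcal X$ are clipped many times when $n$ is large, and the rest of the paper treats them.

### 3.2. A Moving Frame

From now on the weights are Haar on $\mathcal G$. Then the products $Q_\ell$ are also independent and Haar on $\mathcal G$. The vectors $z_\ell=Q_\ell^Tx^\ell$ satisfy
$$
z_\ell=Q_\ell^T\phi(Q_\ell z_{\ell-1})=z_{\ell-1}+\lambda Q_\ell^T(Q_\ell z_{\ell-1})_- . \tag{1}
$$
This change of frame preserves $\mu$, $s$, $\rho_L$ and $\Delta_L$. For ReLU, (1) is a sequence of projections onto randomly rotated orthants. The next proposition is an instance of the classical convergence of projection methods [19].

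**Proposition 1.** *Almost surely, $z_\ell$ converges for every $x\in\mathbb R^n$. The map $x\mapsto z_\infty$ is a $1$-Lipschitz retraction onto the cone $\mathcal C=\{x:\xi^Tx\ge\sqrt m\,\|Px\|\}$.*

*Proof.* The Euclidean norm of a nonnegative vector is at most the sum of its entries. So (1) gives $\|z_\ell-z_{\ell-1}\|\le\sqrt n\,\xi^T(z_\ell-z_{\ell-1})$, and the path has length at most $2\sqrt n\|x\|$. The limit therefore exists, is $1$-Lipschitz in $x$, and satisfies $(Q_\ell z_\infty)_-\to0$.

Almost surely every $Q\in\mathcal G$ is a limit point of $(Q_\ell)$, so $\mathcal Gz_\infty\subset\mathbb R^n_+$. The smallest possible coordinate of a unit vector in $\xi^\perp$ is $-\sqrt{m/n}$. Thus $\mathcal C$ is exactly the set of vectors with nonnegative $\mathcal G$-orbit, and (1) fixes these vectors. ∎

## 4. Theoretical properties

This section studies one step of (1). A *state* is a vector $z$ reachable from $\mathcal X$. A prime denotes the value after one step with matrix $Q$. Expectations in one-step statements are over $Q$ alone.

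### 4.1. Structure of One Layer

For a state $z$, put
$$
g=-\sqrt n\,Qu,\qquad h=(g-\alpha)_+,\qquad \chi=1_{\{g>\alpha\}},\qquad t=s'/s,\qquad \kappa=u^Tu' .
$$
The vector $g$ is uniform on the sphere of radius $\sqrt n$ in $\xi^\perp$, and
$$
Qz=\tfrac{s}{\sqrt n}(\alpha\mathbf 1-g),\qquad Qz'=\tfrac{s}{\sqrt n}\bigl(\alpha\mathbf 1-(g-\lambda h)\bigr). \tag{2}
$$

**Lemma 1.** *Every state satisfies $\alpha_0\le\mu\le\sqrt{1+\alpha_0^2}$ and $n^{-1/2}\lesssim s\le1$. In particular $\alpha\asymp1/s$. Every step satisfies $s'\le s$, $\alpha'\ge\alpha$, and*
$$
1-t\le\lambda\langle gh\rangle\le1-t^2,\qquad 2\lambda\alpha\langle h\rangle\le1-t^2,\qquad \kappa\ge t,\qquad 1-\kappa^2\le\langle h^2\rangle. \tag{3}
$$
*Moreover, $\mathbb P(t<1/4)\lesssim e^{-c_1n}$ for an absolute constant $c_1\in(0,1]$.*

*Proof.* A step cannot decrease $\mu$ or increase $\|z\|$, so it cannot increase $s$. If $h\neq0$, then $Qz'$ has a nonpositive coordinate, which forces $s'\ge\mu'/\sqrt m$. If $h=0$, then $s'=s$. This proves the bounds on states.

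By (2),
$$
t\kappa=1-\lambda\langle gh\rangle,\qquad t^2\le1-2\lambda\langle gh\rangle+\lambda\langle h^2\rangle .
$$
Together with $gh=\alpha h+h^2$ and $\kappa\le1$, these give all of (3) except its last inequality. That one holds because $\sqrt{1-\kappa^2}\le\|u-Pz'/s\|\le\|h\|_n$.

Finally, $t\ge1-\langle g_+^2\rangle=\langle g_-^2\rangle$. The right side has mean $1/2$ and is $2$-Lipschitz in $g/\sqrt n$. Concentration on the sphere [20] completes the proof. ∎

We will also use the following fact. Let $w\perp\xi,u$ be a unit vector. Given $g$, the vector $\zeta=\pm\sqrt n\,Qw$ is uniform on the sphere of radius $\sqrt n$ in $\{\mathbf 1,g\}^\perp$. Hence
$$
\mathbb E[\zeta_i\mid g]=0,\qquad \mathbb E[\zeta_i^2\mid g]=\tau(g_i):=\frac{m-g_i^2}{m-1}\le2,\qquad \mathbb E[\zeta_i^4\mid g]\le12. \tag{4}
$$

### 4.2. Distribution of One Layer

The rows of $Q$ are dependent, but averages over them have small variance. The argument is of the kind used for the Kac walk in [21].

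**Lemma 2.** *Let $w_1,\dots,w_n$ be the rows of $Q$. For every square-integrable $F$,*
$$
\operatorname{Var}\Bigl(\frac1n\sum_iF(w_i)\Bigr)\le\frac3n\operatorname{Var}F(w_1).
$$

*Proof.* The normalized vectors $Pw_i$ determine the rows. They form a uniformly rotated regular simplex in $\xi^\perp\cong\mathbb R^m$, with inner products $-1/m$. Expand $F=\sum_kF_k$ in spherical harmonics. The Funk–Hecke formula and Laplace's integral [22] give, for $i\ne j$,
$$
\operatorname{Cov}(F(w_i),F(w_j))=\sum_{k\ge1}G_k(-1/m)\,\mathbb EF_k^2,\qquad G_k(y)=\mathbb E\bigl(y+\mathrm i\sqrt{1-y^2}\,T\bigr)^k .
$$
Here $T$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. At $y=-1/m$ we have $G_1<0$, and for $k\ge2$,
$$
|G_k|\le y^2+\frac{1-y^2}{m-1}=\frac{m+2}{m^2}\le\frac2m .
$$
Summing over the $nm$ ordered pairs proves the claim. ∎

In scalar expectations, $g,h,\chi$ and similar symbols stand for their first coordinates. The rate of change of a state is measured by
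$$
q=\mathbb E[gh]\le\mathbb Eg_+^2=\tfrac12 .
$$
Call a state *regular* if $\alpha\le\varepsilon\sqrt n$. Here $\varepsilon\in(0,1/2]$ is a small constant depending only on $b$ and $\alpha_0$. It is subject to finitely many upper bounds below, and the constants in those bounds do not depend on $\varepsilon$.

Two observations will be used often. A regular state exists only if $n\ge\alpha_0^2/\varepsilon^2$, so $n$ is then large. After a nonregular state, $s$ can decrease only by a bounded factor, by Lemma 1.

**Lemma 3.** *Let $p$ be the density of $g_1$. Every state satisfies*
$$
q=\mathbb E[\tau(g)\chi]\le2e^{-\alpha^2/2},\qquad \mathbb Eh^2\le\frac{4q}{\alpha^2},\qquad \frac{q}{1+4/\alpha^2}\le\alpha\,\mathbb Eh\le q. \tag{5}
$$
*Every regular state satisfies, for integers $0\le k\le4$,*
$$
\mathbb E[h^k\chi]\lesssim\frac q{\alpha^k},\quad \mathbb E[g^k\chi]\lesssim\alpha^kq,\quad p(\alpha)\lesssim\alpha q,\quad q\gtrsim e^{-2\alpha^2}\gtrsim n^2e^{-c_1n}. \tag{6}
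$$

*Proof.* The density is proportional to $(1-y^2/m)^{(m-3)/2}$ on $|y|<\sqrt m$, so $(\tau p)'=-yp$. Integration by parts gives
$$
\mathbb E[gh^k]=k\,\mathbb E[\tau(g)h^{k-1}\chi],\qquad\text{hence}\qquad \alpha\,\mathbb Eh^k\le2k\,\mathbb E[h^{k-1}\chi]\quad(k\ge1).
$$
Now (5) follows from $q=\alpha\mathbb Eh+\mathbb Eh^2$ and the spherical cap bound $\mathbb E\chi\le e^{-\alpha^2/2}$ [20].

Let the state be regular. Since $g^2\chi\le2\alpha^2\chi+2h^2$ and $\mathbb Eh^2\le q$,
$$
q\ge\mathbb E\chi-\frac{2\alpha^2\mathbb E\chi+2q}{m-1}.
$$
Thus $\mathbb E\chi\le2q$ for small $\varepsilon$, and the moment bounds follow. Next, $\tau(\alpha)p(\alpha)=\mathbb E[g\chi]$ and $\tau(\alpha)\ge1/2$, which bounds $p(\alpha)$.

The density is unimodal with variance $1$, so $p(0)\gtrsim1$. Therefore $\mathbb E\chi\ge p(\alpha+1)\gtrsim e^{-(\alpha+1)^2}\gtrsim e^{-2\alpha^2}$. The last inequality in (6) holds once $4\varepsilon^2\le c_1$. ∎

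To absorb lower-order errors, define
$$
\theta(s)=s^2+\frac1{ns^2},\qquad \Theta(s)=\frac1{ns^2}-s^2 .
$$
Both functions are bounded on states, and
$$
q+\frac1{\alpha^2}+\frac{1+\alpha^2}n\lesssim\theta(s),\qquad \Theta(s')-\Theta(s)\ge\theta(s)(1-t^2). \tag{7}
$$

## 5. Statistical properties

We now sum the one-step estimates over arbitrarily many layers. Let $\mathcal F_\ell$ be generated by the first $\ell$ matrices. A subscript $\ell$ refers to the state $z_\ell$ or to the step leaving it. Put
$$
a_\ell=\sqrt{\min\{n,\log(e+\ell)\}},\qquad a=a_L .
$$
By (3), every step satisfies
$$
\mathbb E[s^2-s'^2]\ge\lambda s^2q. \tag{8}
$$

### 5.1. Propagation of One Input

**Lemma 4.** *There is a constant $C_*$ such that*
$$
\mathbb P(\alpha_L<\varepsilon a)\lesssim a^{-2},\qquad \mathbb E\bigl[s_L^{-2}\,1_{\{s_L<1/(C_*a)\}}\bigr]\lesssim1 .
$$

*Proof.* We may assume $L\ge1$. A state with $\alpha<\varepsilon a$ is regular. By (6), the right side of (8) is then $\gtrsim a^{-2}(e+L)^{-1/2}$. The total decrease of $s^2$ is at most $1$, and $\alpha_\ell$ is nondecreasing. Hence
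$$
L\,\mathbb P(\alpha_L<\varepsilon a)\lesssim a^2(e+L)^{1/2}.
$$
This proves the first bound, since $a^4\lesssim\sqrt L$.

If $\log(e+L)\ge c_1n/2$, the event in the second bound is empty for large $C_*$, by Lemma 1. Otherwise, let $\mathcal E$ be the event that $t_\ell\ge1/4$ for all $\ell<L$. Its complement contributes $\lesssim nLe^{-c_1n}\lesssim1$.

Let $y\ge1\vee(2a/\alpha_0)$. On $\mathcal E$, the first value of $s_\ell$ that is at most $1/y$ is at least $1/(4y)$. Thus, on $\mathcal E$, the inequality $s_L\le1/(8y)$ implies
$$
\sum_{\ell<L}(1-t_\ell)\,1_{\{s_\ell\le1/y\}}\ge\tfrac12 .
$$
By (3), (5) and Markov's inequality, this has probability at most $4Le^{-\alpha_0^2y^2/2}\le4e^{-\alpha_0^2y^2/4}$. Integrating this tail proves the second bound. ∎

The next lemma shows that the network never forgets its current direction.

**Lemma 5.** *We have $\sum_{j\ge\ell}\mathbb E[\langle h_j^2\rangle\mid\mathcal F_\ell]\lesssim s_\ell^2$. For $L\ge\ell$,*
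$$
\mathbb E[u_L\mid\mathcal F_\ell]=\Lambda u_\ell,\qquad \Lambda\gtrsim1,\qquad \mathbb E\bigl[\|u_L-u_\ell\|^2\mid\mathcal F_\ell\bigr]\lesssim s_\ell^2,
$$
*where the scalar $\Lambda$ depends on the state only through $\alpha_\ell$.*

*Proof.* By (5), $\mathbb E\langle h^2\rangle\lesssim s^2q$. Summing (8) proves the first claim.

The law of $(\alpha',\kappa)$ depends on the state only through $\alpha$. Replace $Q$ by $QO$, where $O$ is the identity on $\operatorname{span}(\xi,u)$ and minus the identity on its complement. This shows that $\mathbb E[F(\alpha')u']=\mathbb E[F(\alpha')\kappa]\,u$ for every bounded $F$. Backward induction gives the stated identity, with
$$
\Lambda=\mathbb E\Bigl[\prod_{j=\ell}^{L-1}\kappa_j\Bigm|\mathcal F_\ell\Bigr].
$$
Since $0<\kappa_j\le1$, we have $1-\prod_j\kappa_j\le\sum_j(1-\kappa_j^2)\le\sum_j\langle h_j^2\rangle$. The conditional mean squared distance equals $2(1-\Lambda)$, so it is $\lesssim s_\ell^2$.

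For the lower bound, (3) gives
$$
-\log\kappa\le C\langle h^2\rangle+\log(1/t)\,1_{\{t<1/4\}} .
$$
At a regular state, the last term has expectation $\lesssim e^{-c_1n}\log n\lesssim q/n\lesssim s^2q$, which is summable by (8). Over all nonregular states, $\sum_j\log(1/t_j)\lesssim1$ deterministically. Jensen's inequality gives $\Lambda\gtrsim1$. ∎

### 5.2. Propagation of Tangent Vectors

**Lemma 6.** *For a unit vector $v$, let $N_\ell=\operatorname{dist}(J^\ell v,\mathbb Rx^\ell)^2$. Then $N_L\le1$ and $\mathbb E[N_Ls_L^{-\beta}]\lesssim1$.*

*Proof.* In the moving frame, the matrix $Q^TDQ$ with $D=\operatorname{diag}(1-\lambda\chi)$ maps both the state and the tangent vector to their successors. Let $y$ be the component of the tangent vector orthogonal to $z$. Then $N=\|y\|^2$ and $N'\le\|DQy\|^2\le N$.

Let the state be regular, and write
$$
y=y_1\frac{\xi-\alpha u}{\sqrt{1+\alpha^2}}+y_2w,\qquad w\perp\xi,u,\quad\|w\|=1 .
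$$
The image of the first unit vector under $\sqrt nQ$ is $(1+\alpha g)/\sqrt{1+\alpha^2}$. At a clipped coordinate, its square is at least $1+\alpha_0^2\ge\tau(g_i)$, because $n$ is large. Since $1-b^2=\lambda\beta$, (4) gives
$$
\mathbb E[N'\mid g]\le N(1-e_0),\qquad e_0=\lambda\beta\langle\tau(g)\chi\rangle\in[0,1],\qquad \mathbb Ee_0=\lambda\beta q .
$$

Put $\Phi(s)=s^{-\beta}e^{-K\Theta(s)}$ and $\gamma=(\beta-K\theta/2)_+$, where $K$ is a large constant. For $t\in[1/4,1]$ we have $1-t^2\ge\frac12\log(1/t)$. On that range, (7) and (3) give
$$
\Phi(s')/\Phi(s)\le t^{-\gamma}\le1+\gamma\lambda\langle gh\rangle+C\gamma\langle gh\rangle^2 .
$$
For $t<1/4$ the ratio is $\lesssim n$, and this event has probability $\lesssim q/n^2$. Lemmas 2 and 3 give $\mathbb E\langle gh\rangle^2\lesssim q^2+q/n\lesssim q\theta$. Therefore
$$
\mathbb E[N'\Phi(s')]\le N\Phi(s)\bigl(1-\lambda(\beta-\gamma)q+C\gamma q\theta+Cq/n\bigr),
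$$
with $C$ independent of $K$.

If $\gamma>0$, then $\beta-\gamma=K\theta/2$, and the last factor is at most $1$ for large $K$. If $\gamma=0$, it is at most $1$ because $n$ is large. Thus $N_\ell\Phi(s_\ell)$ is a supermartingale until the first nonregular state. Afterwards $N$ does not increase, and $s$ changes by a bounded factor. Since $\Phi(s)\asymp s^{-\beta}$, the lemma follows. ∎

### 5.3. Propagation of Two Inputs

A lower bound on distances is harder, because the two inputs can be clipped at very different rates. We avoid comparing their rates by pairing each matrix $Q$ with a reflected copy.

Consider states $z,\bar z$ driven by the same matrix. Bars denote quantities belonging to $\bar z$. Put
$$
\rho=u^T\bar u,\qquad \delta=\sqrt{1-\rho^2},\qquad d=s\delta=\operatorname{dist}\bigl(z,\operatorname{span}(\xi,\bar z)\bigr),\qquad \bar e=\tfrac1n\mathbb E\langle\bar h^2\rangle .
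$$

**Lemma 7.** *There are constants $c_0,C_1,K$ with the following property. Suppose that $z$ is regular and $0<\alpha\delta\le c_0$. Then there are a measure-preserving involution $Q\mapsto Q^*$ and invariant random variables $R\in[0,1]$ and $f\in[0,1/2]$ such that*
$$
\tfrac12\bigl(d'(Q)+d'(Q^*)\bigr)\ge dR,\qquad 1-t^2\ge2f. \tag{9}
$$
*Moreover, for $k\in\{1,2\}$ and $\gamma\in[0,3]$,*
$$
\mathbb E\bigl[R^k(1+(\gamma+K\theta)f)\bigr]\ge1+\lambda q\Bigl(\gamma-\frac{k\beta}2\Bigr)-C_1q\alpha\delta-C\bar e. \tag{10}
$$

*Proof.* Take $c_0\le1\wedge(\alpha_0/2)$, so that $\delta\le1/2$.

*Step 1: the reflection.* Write $u=\rho\bar u+\delta w$ with a unit vector $w\perp\xi,\bar u$. Let $Q^*=Q(I-2ww^T)$ and $\omega=-\sqrt nQw$. The involution fixes $\bar g$ and changes the sign of $\omega$. Thus
$$
g=\rho\bar g+\delta\omega,\qquad g^*=\rho\bar g-\delta\omega .
$$
Let $X=\bar g-\lambda\bar h$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\mathbf 1,X)$. By (2), $d'=s\|(I-\Pi)(g-\lambda h)\|_n$. Define
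$$
\eta=\frac{h-h^*}{2\delta},\qquad R=\|(I-\Pi)(\omega-\lambda\eta)\|_n,\qquad f=\lambda\alpha\langle h\wedge h^*\rangle .
$$
The triangle inequality and (3) give (9).

Each $\eta_i$ lies between $0$ and $\omega_i$, and vanishes unless $\chi_i\vee\chi_i^*=1$. Hence $1\ge R^2\ge1-e_1-e_2$, where
$$
e_1=\lambda\beta\langle\omega^2(\chi\vee\chi^*)\rangle,\qquad e_2=\|\Pi(\omega-\lambda\eta)\|_n^2
$$
both lie in $[0,1]$.

*Step 2: the terms $e_1$ and $f$.* The vector $\zeta=\rho\omega-\delta\bar g$ satisfies (4), and
$$
\omega=\delta g+\rho\zeta,\qquad \bar g=\rho g-\delta\zeta .
$$
Where $\chi=1$, we have $|\omega|\le1+\delta h+|\zeta|$ and $|\bar g|\le g+|\zeta|$. Lemma 3 and the Cauchy–Schwarz inequality give
$$
\mathbb E[(1+\omega^4)\chi]\lesssim q,\qquad \mathbb E[\omega^2(1+\bar g^2)\chi]\lesssim\alpha^2q. \tag{11}
$$
By symmetry, the same bounds hold with $\chi^*$. Also,
$$
\mathbb E[\omega^2\chi]=\delta^2\mathbb E[g^2\chi]+\rho^2q\le q+Cq\alpha\delta .
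$$

If $\chi=1$ and $\chi^*=0$, then $h\le2\delta|\omega|$. It follows that $|\omega|\le2(1+|\zeta|)$ and $h\le4\delta(1+|\zeta|)$. Condition on $g$, and use (4) and the monotonicity of $p$ on $[0,\infty)$. This gives
$$
\mathbb E[\omega^2\chi^*(1-\chi)]=\mathbb E[\omega^2\chi(1-\chi^*)]\lesssim\int_0^\infty p(\alpha+y)\Bigl(1\wedge\frac{\delta^2}{y^2}\Bigr)dy\lesssim q\alpha\delta .
$$
Finally, $h-2\delta|\omega|\chi\le h\wedge h^*\le h$. Combining these bounds with (5), (11) and Lemma 2, we obtain
$$
\begin{gathered}
\mathbb Ee_1\le\lambda\beta q+Cq\alpha\delta,\qquad \frac{\lambda q}{1+4/\alpha^2}-Cq\alpha\delta\le\mathbb Ef\le\lambda q,\\
\operatorname{Var}e_1+\operatorname{Var}f\lesssim q/n .
\end{gathered}\tag{12}
$$

*Step 3: the term $e_2$.* Given $\bar g$, the vector $\omega$ is uniform on a sphere in $\{\mathbf 1,\bar g\}^\perp$. The cosine of the angle between $PX$ and $\bar g$ is $\bar\kappa$. Therefore
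$$
\mathbb E\|\Pi\omega\|_n^2=\frac{\mathbb E[1-\bar\kappa^2]}{n-2}\lesssim\bar e .
$$
Since $\|PX\|_n=\bar t$, we also have
$$
\|\Pi\eta\|_n^2=\langle\eta\rangle^2+\bar t^{-2}\bigl(\langle\eta X\rangle-\langle\eta\rangle\langle X\rangle\bigr)^2\le1 .
$$
Here $|X|\le|\bar g|$, so $|\langle X\rangle|\le1$. The variables $\eta_i$ and $\eta_iX_i$ are functions of the $i$th row of $Q$. They change sign under the involution, so they have mean zero. Lemma 2 and (11) give
$$
\mathbb E\langle\eta\rangle^2+\mathbb E\langle\eta X\rangle^2\lesssim\alpha^2q/n .
$$
The event $\bar t<1/4$ has probability $\lesssim e^{-c_1n}\lesssim q/n$. Hence
$$
\mathbb Ee_2\lesssim\alpha^2q/n+\bar e. \tag{13}
$$

*Step 4: conclusion.* For $y\in[0,1]$ we have $\sqrt{1-y}\ge1-y/2-y^2/2$. Thus, for $k=1,2$,
$$
R^k\ge1-\tfrac k2e_1-e_1^2-2e_2,\qquad R^kf\ge(1-e_1)f-e_2 .
$$
By (7), (12) and (13),
$$
\mathbb ER^k\ge1-\tfrac k2\lambda\beta q-Cq(\theta+\alpha\delta)-C\bar e,\qquad \mathbb E[R^kf]\ge B-C\bar e,
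$$
where $B=(1-\mathbb Ee_1)\mathbb Ef-C\alpha^2q/n$.

We need two bounds on $B$. First, $B\ge\lambda q-Cq(\theta+\alpha\delta)$ by (7) and (12). Second, for small $c_0$ we have $\mathbb Ee_1\le3/4$ and $\mathbb Ef\gtrsim q$, so $B\gtrsim q$ for small $\varepsilon$. Apply the first bound to $\gamma B$ and the second to $K\theta B$. For large $K$, the latter term absorbs all errors of order $q\theta$. This proves (10). ∎

The error $C_1q\alpha\delta$ in (10) comes from the finite separation of the two inputs. We cancel it by adding a quadratic term to the distance.

Decrease $c_0$ so that $C_1c_0\le\lambda/2$, and put $M=2C_1\sqrt{1+\alpha_0^2}/\lambda$. Define
$$
\psi(y)=\begin{cases}1+My,&0\le y\le1,\\ 1+M(2-1/y),&y>1,\end{cases}\qquad S=e^{K\Theta(s)}s^{-\beta/2}\,d\,\psi(d/s^2).
$$
The function $\psi$ is increasing and bounded, and $y\psi(y)$ is convex. Every pair of states satisfies
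$$
S\asymp\delta s^{\lambda/2}. \tag{14}
$$

**Lemma 8.** *If $z$ is regular and $\alpha\delta\le c_0$, then $\mathbb ES'\ge(1-C\bar e)S$.*

*Proof.* We may assume $\delta>0$. Put $y=d/s^2=\alpha\delta/\mu\le1/2$ and $U=e^{K\Theta(s)}s^{-\beta/2}$. By (7), (9) and $t^{-2}\ge e^{1-t^2}$,
$$
S'\ge U\bigl(1+(\beta/2+K\theta)f\bigr)\,d'\,\psi\bigl((1+2f)d'/s^2\bigr).
$$
The right side is convex and increasing in $d'$, and $f$ is invariant under the involution. Average over $Q$ and $Q^*$ and use (9). Since $(1+2f)Ry\le1$, we get
$$
\frac{\mathbb ES'}{Ud}\ge\mathbb E\bigl[R(1+(\beta/2+K\theta)f)\bigr]+My\,\mathbb E\bigl[R^2(1+(\beta/2+2+K\theta)f)\bigr].
$$
By (10), the first expectation is at least $1-C_1q\alpha\delta-C\bar e$, and the second is at least $1+\lambda q/2-C\bar e$. The choice of $M$ gives $My\lambda/2\ge C_1\alpha\delta$. The right side is therefore at least $(1+My)(1-C\bar e)$. ∎

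### 5.4. The Propagation Law

**Theorem 2.** *Fix $b\in[0,1)$ and $\alpha_0>0$. For all $n\ge3$, all $L\ge0$ and all $x,\bar x\in\mathcal X$, the Stiefel initialization satisfies*

$$
\mathbb Es_L^2\asymp a^{-2}, \tag{i}
$$
$$
\tfrac1n\mathbb E\|J^L\|_F^2\asymp a^{-(1+b)}, \tag{ii}
$$
$$
\mathbb E\Delta_L\asymp(\mathbb E\Delta_L^2)^{1/2}\asymp\min\bigl\{r\,a^{(1-b)/2},\ r^{2/(3-b)}\bigr\}. \tag{iii}
$$

*Statements (i) and (iii) also hold for the limit $z_\infty$, with $a=\sqrt n$.*

*Proof.* *Variance.* Lemma 4 gives $\mathbb Es_L^2\lesssim a^{-2}$ and $\mathbb Es_L^{-2}\lesssim a^2$. By Jensen's inequality, these imply (i).

*Upper bound in (ii).* For every unit vector $v$, Lemmas 4 and 6 give
$$
\mathbb EN_L\lesssim a^{-\beta}\,\mathbb E[N_Ls_L^{-\beta}]+\mathbb P(\alpha_L<\varepsilon a)\lesssim a^{-\beta}.
$$
Sum over an orthonormal basis. The components along $x^L$ contribute at most $1$ to $\|J^L\|_F^2$, since $J^L$ is a contraction. As $a^\beta\le n$, the upper bound follows.

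*Upper bound in (iii).* Since $\beta+\lambda=2$, the same lemmas give
$$
\mathbb E[N_\ell s_\ell^{-2}]\le(C_*a_\ell)^\lambda\,\mathbb E[N_\ell s_\ell^{-\beta}]+C\lesssim a_\ell^\lambda .
$$
Join $x$ to $\bar x$ by an arc in $\mathcal X$ of length at most $\pi r/2$. Along it, $u(x^\ell)$ is Lipschitz. At each fixed point of the arc, almost surely no pre-activation vanishes. The derivative of $u(x^\ell)$ in a unit direction $v$ then has norm
$$
\operatorname{dist}\bigl(J^\ell v,\operatorname{span}(\xi,x^\ell)\bigr)/s_\ell\le\sqrt{N_\ell}/s_\ell. \tag{15}
$$
Fubini's theorem and Minkowski's inequality yield $\|\Delta_\ell\|_{L^2}\lesssim ra_\ell^{\lambda/2}$ for every $\ell$.

This suffices when $a\le r^{-H}$, and the case $r\ge1$ is trivial. Otherwise choose $\ell\le L$ with $a_\ell\asymp r^{-H}$. By Lemma 5 and (i),
$$
\|\Delta_L\|_{L^2}\le\|\Delta_\ell\|_{L^2}+\|u_L-u_\ell\|_{L^2}+\|\bar u_L-\bar u_\ell\|_{L^2}\lesssim ra_\ell^{\lambda/2}+a_\ell^{-1}\lesssim r^H .
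$$

*Lower bound in (iii).* Lemma 5 with $\ell=0$ gives $\mathbb E\Delta_L\ge\Lambda r\gtrsim r$. This settles $r\ge1$. Let $r<1$, so that $S_0\asymp r$.

Put $A=\varepsilon_1a$, where $\varepsilon_1\le\varepsilon$ is a small constant. Let $\sigma$ be the first $\ell$ with $\alpha_\ell\ge A$ or $\alpha_\ell\delta_\ell>c_0$, and put $T=\sigma\wedge L$. The network is $1$-Lipschitz, so $d_\ell\le r$. Thus $S_\ell\lesssim d_\ell/s_\ell\lesssim rA$ for $\ell<\sigma$.

Lemma 5, applied to $\bar z$, gives $\sum_\ell\mathbb E\bar e_\ell\lesssim1/n$. By Lemmas 8 and 4,
$$
\mathbb ES_T\ge S_0-CrA/n,\qquad \mathbb E[S_T1_{\{\sigma>L\}}]\lesssim rA\,\mathbb P(\alpha_L<A)\lesssim rA/a^2 .
$$
Both errors are $\lesssim\varepsilon_1r$. For small $\varepsilon_1$, we conclude that $\mathbb E[S_T1_{\{\sigma\le L\}}]\gtrsim r$.

On $\{\sigma\le L\}$, either $s_T\lesssim1/a$ or $s_T\lesssim\delta_T$. Let $Y=\|\delta_T\|_{L^{1/H}}$, and note that $1/H=1+\lambda/2$. Then (14) gives
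$$
r\lesssim a^{-\lambda/2}Y+Y^{1/H},\qquad\text{so}\qquad Y\gtrsim\min\{ra^{\lambda/2},r^H\}.
$$
The remaining layers cannot undo this separation. Indeed, Lemma 5 gives
$$
\mathbb E[\Delta_L\mid\mathcal F_T]\ge\|\Lambda u_T-\bar\Lambda\bar u_T\|\ge\Lambda\delta_T\gtrsim\delta_T .
$$
Hence $\|\Delta_L\|_{L^{1/H}}\gtrsim Y$. Since $1<1/H<2$, Hölder's inequality gives
$$
\mathbb E\Delta_L^{1/H}\le(\mathbb E\Delta_L)^{2-1/H}(\mathbb E\Delta_L^2)^{1/H-1}.
$$
With the upper bound already proved, this yields the lower bound on $\mathbb E\Delta_L$.

*Lower bound in (ii).* Let $\bar x\to x$ in $\mathcal X$ along a unit direction $v\perp\xi,x$. The ratio $\Delta_L/r$ is at most $C\sqrt n$. Bounded convergence, (iii) and (15) give $\mathbb E[\|J^Lv\|/s_L]\gtrsim a^{\lambda/2}$. By the Cauchy–Schwarz inequality and $\mathbb Es_L^{-2}\lesssim a^2$,
$$
\mathbb E\|J^Lv\|^2\gtrsim a^{\lambda-2}=a^{-\beta}.
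$$
There are $n-2$ orthonormal directions of this kind, which proves (ii).

The case $L=\infty$ follows from Proposition 1, the lower bound on $s$, and bounded convergence. ∎

**Remark 1.** The first two moments in (iii) are comparable. By the Paley–Zygmund and Markov inequalities, $\Delta_L$ has the stated order with probability bounded below, uniformly in $n$, $L$ and $r$. The law is therefore not produced by rare initializations.

### 5.5. Implications for Signal and Gradient Propagation

**Variance reduction.** The per-layer loss of variance tends to zero, as observed in [5], but it still accumulates. By (i), the variance decays like $1/\log L$ until it reaches a fraction of order $1/n$ of its initial value.

**Vanishing gradients.** Let $w$ be an independent uniform unit vector, and consider the output $w^Tx^L$. Its gradient with respect to $W^\ell$ is the outer product of the backpropagated vector and $x^{\ell-1}$. The backpropagated vector has norm between $\|(J^L)^Tw\|$ and $1$, and $\|x^{\ell-1}\|\asymp1$. For ReLU, (ii) therefore gives, at every layer,
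$$
\frac1{\sqrt{\min\{n,\log(e+L)\}}}\lesssim\mathbb E\bigl\|\nabla_{W^\ell}(w^Tx^L)\bigr\|_F^2\lesssim1 .
$$

**The limiting kernel.** Since the estimates are uniform, width and depth may grow in any manner.

**Theorem 3.** *There are functions $\mathcal K_L$ on $[-1,1]$, converging uniformly to a function $\mathcal K$, with the following properties.*

*(a) For inputs in $\mathcal X$ with fixed correlation $\rho$, $\ \sup_L\mathbb E|\rho_L-\mathcal K_L(\rho)|^2\to0$ as $n\to\infty$.*

*(b) $1-\mathcal K(\rho)\asymp(1-\rho)^{2/(3-b)}$.*

*(c) Take finitely many inputs in $\mathcal X$ with a fixed correlation matrix $\Sigma$ whose off-diagonal entries lie in $(-1,1)$. Let $\Sigma_L$ be their correlation matrix at depth $L$. For some $c_\Sigma>0$,*
$$
\inf_{L\ge1}\mathbb P(\Sigma_L\succeq c_\Sigma I)\to1\qquad(n\to\infty).
$$

*Proof.* By (2), the next values of $\alpha$, $\bar\alpha$ and $\rho$ are continuous functions of the current ones and of the first and second empirical moments of $(g-\lambda h,\bar g-\lambda\bar h)$. These moments have conditional variance $O(1/n)$ by Lemma 2. As $n\to\infty$, the pair $(g_1,\bar g_1)$ has bounded fourth moments and tends to a standard Gaussian pair with the current correlation.

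By induction, for fixed $\ell$, the variables $\alpha_\ell,\bar\alpha_\ell$ converge in probability to a common constant $\hat\alpha_\ell$, and $\rho_\ell$ converges to $\mathcal K_\ell(\rho)$. Here $\mathcal K_0(\rho)=\rho$ and
$$
\mathcal K_{\ell+1}(\rho)=\operatorname{Corr}\bigl(\phi(\hat\alpha_\ell+Z),\phi(\hat\alpha_\ell+\bar Z)\bigr),
$$
where $Z,\bar Z$ are standard normal with correlation $\mathcal K_\ell(\rho)$.

Lemma 5 and Theorem 2(i) give $\|\rho_L-\rho_\ell\|_{L^2}\lesssim1/a_\ell$ for all $L\ge\ell$. Letting $n\to\infty$ gives $|\mathcal K_L-\mathcal K_\ell|\lesssim(\log(e+\ell))^{-1/2}$, so $\mathcal K_L$ converges uniformly. The same bounds show that, for every $\ell$,
$$
\limsup_{n\to\infty}\ \sup_L\|\rho_L-\mathcal K_L(\rho)\|_{L^2}\lesssim(\log(e+\ell))^{-1/2}.
$$
This proves (a). Letting $n,L\to\infty$ in Theorem 2(iii) proves (b).

By the Hermite expansion, each $\mathcal K_L$ is a power series with nonnegative coefficients summing to $1$. So is the uniform limit $\mathcal K$. For $L\ge1$, $\mathcal K_L$ is not a polynomial, because $\phi$ is not. By (b), neither is $\mathcal K$.

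The entrywise powers of $\Sigma$ are positive semidefinite and tend to $I$. Hence the entrywise images $\mathcal K_L(\Sigma)$ for $L\ge1$, and their limit $\mathcal K(\Sigma)$, are all positive definite. Their least eigenvalues have a common positive lower bound, and (a) gives (c). ∎

For ReLU, a Gaussian field with covariance $\mathcal K$ has increments of variance $\asymp r^{4/3}$, as does fractional Brownian motion with Hurst index $2/3$. By (c), gradient descent for a least-squares readout of the standardized features fits arbitrary labels, with high probability, at a width and a rate independent of depth.

## 6. Conclusion

This paper determined the order of the variance, the gradients and the pairwise distances under the Stiefel initialization, at every width and depth. These networks are nonlinear, yet they do not forget their inputs. At infinite depth they act on distances by a two-thirds power, down to a scale set by the width. Among i.i.d. orthogonal initializations, a fixed nonnegative vector is exactly what prevents exponential loss of the signal.

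The results concern hidden layers of equal width at initialization. Theorems 2 and 3 require inputs with positive mean, and their constants are not optimized. The two-thirds power appears for $r\gtrsim a^{-3/2}$, a range that widens slowly with depth. Training of the hidden layers is not analyzed here, and it remains open whether the exponent persists during training.

## References

[1] K. He, X. Zhang, S. Ren, J. Sun, Delving deep into rectifiers, ICCV, 2015.

[2] A. Saxe, J. McClelland, S. Ganguli, Exact solutions to the nonlinear dynamics of learning in deep linear neural networks, ICLR, 2014.

[3] B. Hanin, Which neural net architectures give rise to exploding and vanishing gradients?, NeurIPS, 2018.

[4] L. Lu, Y. Shin, Y. Su, G. Karniadakis, Dying ReLU and initialization: theory and numerical examples, Commun. Comput. Phys. 28 (2020).

[5] H. Lee, T. Kim, H. Choi, Optimized weight initialization on the Stiefel manifold for deep ReLU neural networks, arXiv:2509.00362.

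[6] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein, Deep information propagation, ICLR, 2017.

[7] J. Pennington, S. Schoenholz, S. Ganguli, Resurrecting the sigmoid in deep learning through dynamical isometry, NeurIPS, 2017.

[8] C. Kogler, T. Schwarz, S. Kittle, Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks, arXiv:2602.10949.

[9] D. Balduzzi et al., The shattered gradients problem, ICML, 2017.

[10] R. Burkholz, A. Dubatovka, Initialization of ReLUs for dynamical isometry, NeurIPS, 2019.

[11] M. Li, M. Nica, D. Roy, The neural covariance SDE, NeurIPS, 2022.

[12] S. Hayou, G. Yang, Width and depth limits commute in residual networks, ICML, 2023.

[13] M. Guillen, J. Gerken, Criticality and saturation in orthogonal neural networks, arXiv:2605.06563.

[14] A. Combette, N. Pustelnik, A. Venaille, Correlation flow in deep neural networks, arXiv:2608.08350.

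[15] A. Bietti, F. Bach, Deep equals shallow for ReLU networks in kernel regimes, ICLR, 2021.

[16] S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna, Fractal and regular geometry of deep neural networks, arXiv:2504.06250.

[17] A. Mukherjea, Limit theorems for probability measures on non-compact groups and semi-groups, Z. Wahrsch. Verw. Gebiete 33 (1976).

[18] Y. Derriennic, Lois « zéro ou deux » pour les processus de Markov. Applications aux marches aléatoires, Ann. Inst. H. Poincaré B 12 (1976).

[19] H. Bauschke, J. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996).

[20] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, Cambridge University Press, 1997.

[21] E. Carlen, M. Carvalho, M. Loss, Determination of the spectral gap for Kac's master equation and related stochastic evolution, Acta Math. 191 (2003).

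[22] K. Atkinson, W. Han, Spherical Harmonics and Approximations on the Unit Sphere, Springer, 2012.
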